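# Strategic Leaderboards: The Number of Private Tasks Needed to Align Competing Developers

Claude

*Autonomous unpublished manuscript*

## Abstract

A private benchmark gives a lone developer a reason to maximize average performance across tasks. This fails on a leaderboard, where rank determines payoffs and developers gain by making different errors from their rivals. We determine how many tasks an evaluator must spend to remove this incentive exactly. In our model, $m$ entries receive bounded scores on shared i.i.d. tasks, and the top $s$ places are published. A developer may own several entries and collects the sum of their prizes. The list must be $\varepsilon$-accurate with probability $9/10$, and maximizing mean performance must be a dominant strategy for all decreasing prizes and all sets of available models. If the number of tasks may be random, its optimal expectation is $\Theta(\varepsilon^{-2}\log^2 m)$, even for a complete ranking. Under a fixed budget, the optimum is $\varepsilon^{-2}\sqrt{sm}$, up to a polylogarithmic factor in $m/\varepsilon$. Covering all monotone nonadditive payoffs raises the expected cost to $\Theta(s\,\varepsilon^{-2}\log^2 m)$ for $s\le m^{0.99}$. Our main tool is a Bernoulli factory for arbitrarily correlated coins whose cost does not depend on their number.

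## 1 Introduction

Truong, Wang, Haber and Koyejo [18] show that hiding the evaluation tasks can broaden a developer's training. A developer paid its score on a random task maximizes its mean performance over every task it thinks may be drawn. They also identify the price: tasks leak when used, so a precise evaluation consumes the benchmark quickly.

Their game has one developer, whose payoff is linear in its score. The leaderboards that motivate it have many developers, who care about position. On shared tasks, position depends both on how often a model succeeds and on whether it succeeds where its rivals fail. We show that this can make extreme specialization strictly dominant, even when the benchmark is private and perfectly representative.

One remedy is to test each entry on separate tasks, which multiplies leakage by the number of entries. This leads to our question: *How many private tasks must an evaluator spend so that its ranking is accurate and every competitor's best strategy is to maximize mean performance?*

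The answer depends on whether the *size* of the benchmark can be randomized. We assume i.i.d. tasks, scores in $[0,1]$, and developers who may own several entries. Our contributions are:

1. We introduce a **leaderboard game** and characterize its exactly aligned mechanisms when prizes add across entries.
2. For such prizes, a **benchmark of random size** ranks all $m$ entries with $O(\varepsilon^{-2}\log^2m)$ expected tasks. This is optimal even for naming only the winner.
3. Under a **fixed task budget**, publishing $s$ places needs $\Omega(\varepsilon^{-2}\sqrt{sm})$ tasks. This is attainable up to a polylogarithmic factor.
4. For general monotone **nonadditive payoffs**, the expected cost is linear in $s$, up to logarithmic factors.

For comparison, accuracy alone takes $O(\varepsilon^{-2}\log m)$ tasks by Hoeffding's inequality. Separate pass/fail tests for each entry give alignment with $O(\varepsilon^{-2}m\log m)$ tasks.

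### 1.1 Related work

**Incentives in evaluation.** Haupt et al. [7] study how to weight benchmark items, and Chen et al. [3] study strategic post-training on leaderboards. Singh et al. [16] document developers testing many variants of a model, which motivates multiple entries. That competition rewards being different is well known [2, 9].

**Forecasting competitions.** The closest incentive problem is to select a forecaster from shared events. Witkowski et al. [19] give exactly truthful lotteries. Frongillo et al. [6] show that one such mechanism needs order $m\log m$ events, and obtain *approximate* truthfulness with $O(\varepsilon^{-2}\log m)$. Their events need not be identically distributed, so the models are not directly comparable. We use the i.i.d. structure to obtain exact incentives and complete rankings.

**Bernoulli factories.** A factory samples exactly from a law that depends on unknown means [10]. Nacu and Peres [12] connect analyticity to exponential tails, and we use their envelope idea in the reverse-martingale form of [11]. Dughmi et al. [4] brought factories to mechanism design. They sample from a softmax with inverse temperature $\beta$ using $O(\beta^4m^2\log(\beta m))$ expected draws. That work and its multivariate successors [13, 14] use independent coins, so in our game each flip would consume a task. Our factory uses all $m$ correlated scores of each task.

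**Other tools.** Our lower bounds use the Beta-prior fingerprinting argument of Steinke and Ullman [17] and Paturi's degree bound [15]. We also use the logistic relaxation of top-$t$ selection [1] and Faber approximation of the exponential on wedges [8].

## 2 The Leaderboard Game

As in [18], a task $f$ in a finite universe $\mathcal F$ gives each model $\theta$ a score $f(\theta)$, here in $[0,1]$. All proofs are in the appendix.

**Assumption 2.1 (Private i.i.d. tasks).** *Tasks are drawn i.i.d. from a distribution $\pi$ after the models are submitted. Developers know $\pi$. The mechanism observes only scores.*

The utility of a model is $u(\theta)=\mathbb E_{f\sim\pi}f(\theta)$. This is social utility when $\pi$ equals the social-relevance distribution $\mu$.

With $m\ge2$ entries, a task yields a score vector $x\in K=[0,1]^m$. An *instance* is the law $P$ of this vector, and its mean $u\in K$ lists the utilities. Every finitely supported $P$ is allowed.

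**Definition 2.2 (Leaderboard Game).** *Fix $1\le s\le m$. Play has three stages.*

1. *The **evaluator** commits to a mechanism.*
2. *Each **developer** submits a model for each entry in the set $I\subseteq[m]$ that it owns.*
3. *The mechanism reads score vectors, stops after an almost surely finite number $N$ of them, and publishes an ordered list of $s$ entries. The places pay $w_1\ge\dots\ge w_s\ge0$. Each developer receives the sum of its prizes.*

**Definition 2.3 (Alignment and accuracy).** *A mechanism is **aligned** if replacing a model by one of at least equal utility never lowers its owner's expected payoff, for all instances, prizes and ownership sets.*

*It is **$\varepsilon$-accurate** if on every instance, with probability at least $9/10$, no listed entry is ahead of an entry whose utility exceeds its own by more than $\varepsilon$. Unlisted entries count as behind all listed ones.*

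Alignment says that maximizing utility is a dominant strategy, whatever models are available. If a developer instead believes that tasks are i.i.d. from $\tilde\pi$, it is dominant to maximize $\mathbb E_{\tilde\pi}f(\theta)$. This loses at most $2\,\mathrm{TV}(\mu,\tilde\pi)$ in social utility. Aligned mechanisms therefore carry the guarantee of [18, Theorem 2.7] over to competition. The usual leaderboard does not.

**Proposition 2.4 (Failure of ranking by average score).** *Suppose a single prize goes to the best average on $k$ shared tasks, with ties broken uniformly. Let $0<\delta\le1/3$ and $m>4k\delta^{-k}\log(1/\delta)$. There is a game in which each of $m$ developers can submit a model of utility $1-\delta$, but submitting one of utility $\delta$ is strictly dominant.*

For the single-sample mechanism of [18] and $\delta=0.1$, this happens with 93 developers.

Let $S_t$ be the set of entries in the first $t$ places, and let $R_{it}=\Pr(i\in S_t)$.

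**Lemma 2.5 (Characterization of alignment).** *A mechanism is aligned if and only if, for all $i$ and $t\le s$, the probability $R_{it}$ depends on $P$ only through $u$ and is nonincreasing in $u_j$ for every $j\ne i$.*

The evaluator must therefore cancel every effect of correlation on the rank probabilities, without knowing the correlations.

From now on, $0<\varepsilon\le1/120$ and $\beta=2\varepsilon^{-1}\log(20m^2)$. Norms are supremum norms, and all constants are absolute.

## 3 Restoring Alignment via Random Benchmark Size

**Theorem 3.1 (Optimal expected number of tasks).** *For every $1\le s\le m$, the least value of $\sup_P\mathbb E_PN$ over aligned, $\varepsilon$-accurate mechanisms is*
$$\Theta(\varepsilon^{-2}\log^2m).$$
*It is attained by a mechanism that draws $N$ before seeing any score.*

Plugging empirical means into a smooth ranking rule leaves a bias that depends on correlations. An unbiased correction can produce negative probabilities. The next result avoids both problems.

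Call a real-analytic $g:\mathbb R^m\to[0,\infty)^J$ **$r$-regular** if, about every $v\in K$, each coordinate $g_o$ extends holomorphically to $\{v+z:\|z\|<r\}$ and satisfies $|g_o(v+z)|\le2g_o(v)$ there.

**Theorem 3.2 (A factory for correlated coins).** *Let $g$ be $r$-regular, with $r\le1$, and let it take values in an affine subspace $\mathcal A$. Put $b=\lceil60000/r^2\rceil$. There are maps $\hat g_n:K^n\to\mathcal A\cap[0,\infty)^J$ and a random integer $N$, independent of the data, such that on every instance*
$$\mathbb E\,\hat g_N(x_1,\dots,x_N)=g(u),\qquad \mathbb EN\le3b,\qquad \Pr(N>n)\le50\cdot10^{-\lfloor n/b\rfloor}.$$

Neither $m$ nor $J$ appears in the cost. We apply the theorem to a matrix of rank probabilities.

Let $\sigma(a)=1/(1+e^{-a})$. For real $0<t<m$, define $\tau_t(u)$ by $\sum_i\sigma(\beta u_i-\tau_t)=t$. Set
$$R^*_{it}(u)=\sigma(\beta u_i-\tau_t(u)),\qquad R^*_{i0}=0,\qquad R^*_{im}=1,$$
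and let $G_{ij}=R^*_{ij}-R^*_{i,j-1}$.

**Lemma 3.3 (Regular rank probabilities).** *The matrix $G$ is doubly stochastic and $1/(30\beta)$-regular.*

**Definition 3.4 (Random-size mechanism).** *Apply Theorem 3.2 to $G$, with $\mathcal A$ the set of matrices with unit row and column sums.*

1. *Draw $N$, and score all entries on the same $N$ tasks.*
2. *Write $\hat G_N$ as a mixture of permutation matrices, using the Birkhoff–von Neumann theorem.*
3. *Draw a permutation from this mixture, and publish its first $s$ places.*

Entry $i$ receives position $j$ with probability exactly $G_{ij}(u)$. A developer with a rival strictly prefers a better model, unless all $m$ positions pay the same.

## 4 The Cost of a Fixed Task Budget

The size $N$ above has exponential tails, but it is unbounded. Imposing a hard limit changes the answer.

**Theorem 4.1 (Optimal fixed budget).** *Let $k^*$ be the least $k$ for which some aligned, $\varepsilon$-accurate mechanism always has $N\le k$. For every $1\le s\le m$,*
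$$c\,\frac{\sqrt{sm}}{\varepsilon^2}\ \le\ k^*\ \le\ C\,\frac{\sqrt{sm}}{\varepsilon^2}\log^8(m/\varepsilon).$$

For a complete ranking, separate tests are thus nearly optimal under a fixed budget. For a single winner, sharing tasks saves a factor of about $\sqrt m$.

The square root comes from polynomial degree. Under a fixed budget, each $R_{it}$ is a polynomial in $u$. Near the center of $K$, it behaves like one of degree $O(k\varepsilon^2)$. It must also decide whether at least $t$ rivals are better than $i$, which needs degree $\Omega(\sqrt{tm})$ for $t\le m/2$. The upper bound constructs polynomials of nearly optimal degree whose unbiased estimates are valid probabilities on every sample.

## 5 Nonadditive Payoffs

A developer may care only about its best entry, or may value holding several places at once. Call a mechanism **fully aligned** if Definition 2.3 holds for every payoff that is a nondecreasing function of $(|I\cap S_1|,\dots,|I\cap S_s|)$.

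**Theorem 5.1 (Cost of full alignment).** *The least value of $\sup_P\mathbb E_PN$ over fully aligned, $\varepsilon$-accurate mechanisms lies between*
$$c\,s\,\varepsilon^{-2}\log^2(em/s)\quad\text{and}\quad C\,s\,\varepsilon^{-2}\log^2m.$$

The bounds match for $s\le m^{0.99}$. In particular, the additivity assumption in Theorem 3.1 cannot be dropped.

## 6 Discussion and Conclusion

When used tasks are disclosed and retired, as they may be in repeated evaluation, $N$ is the number the evaluator must replace each round. Our theorems give this replacement rate for a competitive leaderboard. With additive prizes, exact alignment costs a factor $O(\log m)$ over the Hoeffding bound, provided the evaluator can occasionally use a larger benchmark.

**Limitations.** The guarantees require developers to treat tasks as i.i.d. from one distribution, and payoffs to depend only on the published list. They do not cover markets that also react to raw scores, and they do not correct a biased $\pi$.

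The lower bounds use developers with two entries, or three in Theorem 5.1. We do not determine the optimum when each developer has only one. They also concern exact alignment. Capping our random-size mechanism at $n$ tasks changes each rank probability by at most $50\cdot10^{-\lfloor n/b\rfloor}$, so approximate alignment is much cheaper than Theorem 4.1 suggests.

Finally, our constants are large, and we have not optimized computation or run experiments.

## A Proofs for the Leaderboard Game

**Proof of Proposition 2.4.** A task is a vector of $m$ independent Bernoulli$(\delta)$ bits. Developer $i$ can submit a generalist, which always scores $1-\delta$, or a specialist, which scores the $i$th bit.

Let $p$ be the probability that a specialist's average exceeds $1-\delta$, and let $q=1-p$. Then $p\ge\delta^k$, and $p\le1/2$ by Markov's inequality. Hence $pm>4\log(1/p)>2$.

Suppose $j$ rivals specialize. A generalist wins with probability at most $q^j/(m-j)$. By symmetry and the AM–GM inequality, a specialist wins with probability at least
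$$\frac{1-q^{j+1}}{j+1}\ge pq^{j/2}.$$
It suffices to show that $p(m-j)>q^{j/2}$. If $j\le m/2$, the left side exceeds 1. Otherwise $q^{j/2}\le e^{-pm/4}<p$. ∎

**Proof of Lemma 2.5.** Expected payoffs are exactly the nonnegative combinations of the quantities
$$\sum_{i\in I}R_{it}=t-\sum_{i\notin I}R_{it},\qquad t\le s.$$
This proves sufficiency.

For necessity, replace the model in entry $j$ by one of equal utility. Alignment applies in both directions, so every payoff of its owner is unchanged. Taking $I=\{j\}$ and $I=\{i,j\}$ shows that every $R_{it}$ is unchanged. Replacing the entries one at a time by constant scores shows that $R_{it}$ depends only on $u$. Taking $I=[m]\setminus\{i\}$ gives the monotonicity.

Taking $I=\{i\}$ also shows that $R_{it}$ is nondecreasing in $u_i$. This is the only monotonicity used in our lower bounds. ∎

## B Proofs for Random Benchmark Size

### B.1 Unbiased estimates of polynomials

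Write $F_v^{[j]}(x)=D^jF(v)[(x-v)^{\otimes j}]/j!$ for a Taylor term, and put $T_v^dF=\sum_{j\le d}F_v^{[j]}$.

For a polynomial $p$ of degree at most $n$, let $U_np(x_1,\dots,x_n)$ be its U-statistic. This is the unique symmetric function that is affine in each argument and equals $p$ on the diagonal. It is linear in $p$, and we use three standard facts.

- On every instance, $\mathbb E\,U_np=p(u)$.
- If $\deg p<n$, then $U_np$ is the average of $U_{n-1}p$ over the $n$ leave-one-out samples.
- If $p(x)=B(x-v,\dots,x-v)$ with $B$ symmetric and $j$-linear, then $U_np$ is the average of $B(x_{l_1}-v,\dots,x_{l_j}-v)$ over distinct indices.

**Lemma B.1 (Dimension-free cancellation).** *Let $v,x_1,\dots,x_n\in K$ satisfy $\|\sum_l(x_l-v)\|\le1$. Let $F$ be holomorphic with $|F|\le M$ on $\{z:\|z-v\|<\rho\}$. Then for $1\le j\le n$,*
$$|U_nF_v^{[j]}|\le2M\left(\frac7\rho\sqrt{\frac jn}\right)^j.$$

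*Proof.* Let $B=D^jF(v)/j!$ and $y_l=x_l-v$. Cauchy's estimate and polarization give $\|B\|\le M\rho^{-j}j^j/j!$.

The indicator that $l_1,\dots,l_j$ are distinct equals $\det(\mathbf 1[l_a=l_{a'}])_{a,a'}$. Expanding the determinant gives
$$\sum_{l\text{ distinct}}B(y_{l_1},\dots,y_{l_j})=\sum_{\varpi\in\mathfrak S_j}\operatorname{sgn}(\varpi)\sum_{l\text{ constant on cycles of }\varpi}B(y_{l_1},\dots,y_{l_j}).$$
At a fixed point of $\varpi$, the sum moves inside $B$ and gives a vector of norm at most 1. Each longer cycle has $n$ choices of index. So the total is at most $\|B\|\sum_\varpi n^{c(\varpi)}$ in modulus, where $c(\varpi)$ counts cycles of length at least two.

By the exponential formula for permutations, for $0<h\le1/2$,
$$\frac{h^j}{j!}\sum_\varpi n^{c(\varpi)}\le\exp\Big(h+n\sum_{a\ge2}\frac{h^a}a\Big)\le e^{h+nh^2}.$$
Take $h=\frac12\sqrt{j/n}$, and divide by $n(n-1)\cdots(n-j+1)\ge(n/e)^j$. The result is at most $e^{1/2}M(2e^{5/4}\rho^{-1}\sqrt{j/n})^j$, and $2e^{5/4}<7$. ∎

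### B.2 Proof of Theorem 3.2

For $n\ge2b$, let $\bar x$ be the sample mean, and define
$$d(n)=\lfloor n/b\rfloor,\qquad A_{n,d}=U_nT_{\bar x}^dg,\qquad A_n=A_{n,d(n)}.$$
These vectors lie in $\mathcal A$, because all derivatives of $g$ lie in its direction space. We work with one coordinate of $g$ at a time, and write $\gamma=g(\bar x)$.

**Step 1: positivity.** If $2\le d\le n/b$, then $(d+1)/(n-1)\le3/b$. Hence
$$14r^{-1}\sqrt{(d+1)/(n-1)}\le1/10.\tag{1}$$
Lemma B.1 gives
$$|U_ng_{\bar x}^{[j]}|\le4\gamma\,10^{-j}\qquad(1\le j\le d+1).\tag{2}$$
Thus $|A_n-\gamma|\le\gamma/2$.

For each fixed $j$, the bound in Lemma B.1 tends to zero as $n\to\infty$. By dominated convergence, $A_n-g(\bar x)\to0$ uniformly in the sample. Therefore $\mathbb EA_n\to g(u)$.

**Step 2: adding one task.** Let $n>2b$ and $d=d(n-1)$. Let $A^*_{n-1}$ be the average of $A_{n-1}$ over the leave-one-out samples.

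Put $y_l=x_l-\bar x$ and $v_l(h)=\bar x-hy_l$ for $0\le h\le1/(n-1)$. This segment ends at the mean with $x_l$ omitted. Along it, $v_l(h)\in K$ and $\|\sum_{a\ne l}(x_a-v_l(h))\|\le1$. Define
$$\phi_l(h)=U_{n-1}^{(-l)}\,T^d_{v_l(h)}g,$$
where the superscript means that $x_l$ is omitted. The average of $\phi_l(0)$ over $l$ is $A_{n,d}$. The average of $\phi_l(1/(n-1))$ is $A^*_{n-1}$.

Differentiating a Taylor polynomial with respect to its center gives a telescoping sum. With $y=y_l$ and $v=v_l(h)$,
$$\phi_l'=-U_{n-1}^{(-l)}(\partial_yg)^{[d]}_v,\qquad
\phi_l''=U_{n-1}^{(-l)}\Big[(\partial_y^2g)^{[d]}_v-(\partial_y^2g)^{[d-1]}_v\Big].$$
The average of $\phi_l'(0)$ is $-(d+1)U_ng_{\bar x}^{[d+1]}$, which is bounded by (2).

Since $\|v-\bar x\|<r$, regularity gives $g(v)\le2\gamma$. Cauchy's estimate then gives $|\partial_y^2g|\le32\gamma/r^2$ within distance $r/2$ of $v$. By Lemma B.1 and (1), $|\phi_l''|\le128\gamma r^{-2}10^{1-d}$. Taylor's theorem now yields
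$$|A^*_{n-1}-A_{n,d}|\le\frac{4(d+1)\gamma\,10^{-d-1}}{n-1}+\frac{64\gamma\,10^{1-d}}{r^2(n-1)^2}\le\frac{\gamma\,10^{1-d}}b.$$

We have $A_n=A_{n,d}$ unless $b$ divides $n$. In that case they differ by at most $\gamma10^{1-d}$, by (2). Since $\gamma\le2A_n$, we obtain, on every sample and in every coordinate,
$$A^*_{n-1}\le(1+\delta_n)A_n,\qquad\delta_n=2\cdot10^{1-d(n-1)}\big(b^{-1}+\mathbf 1[b\mid n]\big).\tag{3}$$
Summing over blocks of length $b$ gives $\sum_{n'>n}\delta_{n'}\le50\cdot10^{-d(n)}$.

**Step 3: a random size.** Let $c_n=\prod_{n'>n}(1+\delta_{n'})^{-1}$ for $n\ge2b$, and let $c_n=0$ for smaller $n$. Draw $N$ with $\Pr(N\le n)=c_n$. The claimed bounds on its tail and mean follow from the last sum.

Set $\hat g_{2b}=A_{2b}$, and for $n>2b$ set
$$\hat g_n=\frac{c_nA_n-c_{n-1}A^*_{n-1}}{c_n-c_{n-1}}.$$
This is an affine combination of points of $\mathcal A$, and it is nonnegative by (3). Since $\mathbb EA^*_{n-1}=\mathbb EA_{n-1}$, the expectation telescopes:
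$$\mathbb E\hat g_N=\lim_n c_n\mathbb EA_n=g(u).\qquad∎$$

### B.3 Proof of Lemma 3.3

Implicit differentiation in $t$ gives
$$G_{ij}(u)=\int_{j-1}^jH_i(t,u)\,dt,\qquad H_i(t,u)=\frac{\sigma'(\beta u_i-\tau_t)}{\sum_l\sigma'(\beta u_l-\tau_t)}.$$
So $G$ is nonnegative with unit column sums. Its row sums telescope to 1.

For real $a$ and complex $|\omega|\le1/10$, the ratio
$$\frac{\sigma'(a+\omega)}{\sigma'(a)}=\big(\cosh(\omega/2)+\tanh(a/2)\sinh(\omega/2)\big)^{-2}$$
is within $1/8$ of 1. Hence $|\sigma(a+\omega)-\sigma(a)-\sigma'(a)\omega|\le\sigma'(a)/80$.

Fix $t$, a real vector $v$, and a complex $z$ with $\|z\|<1/(30\beta)$. Put $a_l=\beta v_l-\tau_t(v)$ and
$$E(\zeta)=\frac{\sum_l[\sigma(a_l+\beta z_l-\zeta)-\sigma(a_l)]}{\sum_l\sigma'(a_l)}.$$
On $|\zeta|=1/15$, we have $|E(\zeta)+\zeta|\le1/30+1/80<|\zeta|$. By Rouché's theorem, $E$ has exactly one zero in this disc. The zero is simple, so it is holomorphic in $z$. It extends $\tau_t(v+z)-\tau_t(v)$.

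The ratio bound now gives $|H_i(t,v+z)|\le\frac97H_i(t,v)$. Integrating in $t$ proves regularity. ∎

### B.4 Proof of Theorem 3.1

**Upper bound.** The mechanism of Definition 3.4 has $\mathbb EN=O(\beta^2)$ and $R_{it}=R^*_{it}(u)$. Each $\tau_t$ is strictly increasing in each $u_j$, so Lemma 2.5 gives alignment.

Put $\Lambda=\beta\varepsilon/2$, and consider the full permutation. Call $(i,t)$ *bad* if either of the following holds:

- $\beta u_i>\tau_t+\Lambda$ and $i\notin S_t$;
- $\beta u_i<\tau_t-\Lambda$ and $i\in S_t$.

Each pair with $t<m$ is bad with probability at most $e^{-\Lambda}=1/(20m^2)$. Suppose none is bad. If $l$ is in place $t$ and $i$ is behind it, then $\beta(u_i-u_l)\le2\Lambda$. This proves accuracy.

**Lower bound.** Apply the next lemma with $t=1$. Its hypotheses hold by Lemma 2.5, because distinct entries are never both in $S_1$.

**Lemma B.2.** *Let $t\le\min(s,m/2)$. Consider an $\varepsilon$-accurate mechanism with $\mathbb E_PN\le k$ for all $P$. Suppose $\Pr(i,j\in S_t)$ depends only on $u$ for all $i,j$, including $i=j$. Suppose also that $R_{it}$ is nondecreasing in $u_i$. Then $k\ge c\,t\,\varepsilon^{-2}\log^2(em/t)$.*

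*Proof.* Write $R_i=R_{it}$. We bound $\sum_i\partial_iR_i$ from both sides.

**An upper bound from correlated instances.** Fix $u\in(1/4,3/4)^m$ and $\|y\|\le1$. Let $P_h$ put mass $1/2\pm2h$ at $u\pm y/4$, so that its mean is $u+hy$. By Wald's identity and data processing, the output laws under $P_0$ and $P_h$ have KL divergence at most
$$-\tfrac k2\log(1-16h^2)=(8+o(1))kh^2.$$
Pinsker's inequality shows that each $R_i$ is Lipschitz on the open cube. It is therefore differentiable almost everywhere.

At a point of differentiability, take $y\in\{\pm1\}^m$ and $Z=\sum_{i\in S_t}y_i$. Any two laws satisfy $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}$. So Cauchy–Schwarz gives
$$|\mathbb E_hZ-\mathbb E_0Z|^2\le2(\mathbb E_hZ^2+\mathbb E_0Z^2)\,(8+o(1))kh^2.$$
Letting $h\to0$, we get $\sum_{i,j}y_iy_j\partial_jR_i\le\sqrt{32k\,\mathbb E_0Z^2}$.

Now average over uniform signs $y$. The pair probabilities do not depend on $y$, so $\mathbb E_0Z^2$ averages to $t$. By Jensen's inequality,
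$$\sum_i\partial_iR_i(u)\le\sqrt{32kt}.\tag{4}$$

**A lower bound from accuracy.** Let $n=\lfloor m/t\rfloor$ and $a=\log_3(n+1)\ge1$. Draw $u_i=1/4+60\varepsilon\xi_i$, where the $\xi_i$ are independent with density $a(1-\xi)^{a-1}$ on $[0,1]$.

Each $(1-\xi_i)^a$ is uniform. By Jensen's inequality, the maximum of $n$ of the $\xi_i$ has mean at least $1-(n+1)^{-1/a}=2/3$. Taking $t$ disjoint groups shows that the $t$ largest $\xi_i$ have expected sum at least $2t/3$.

When the list is accurate, its $j$th entry has utility at least the $j$th largest minus $\varepsilon$. Therefore
$$\mathbb E\sum_{i\in S_t}\xi_i\ge t\Big(\frac23-\frac1{60}-\frac1{10}\Big)=\frac{11t}{20}.$$
Integration by parts gives
$$\mathbb E[\xi_i(1-\xi_i)\,\partial_{\xi_i}R_i]=\mathbb E[((a+1)\xi_i-1)R_i].$$
Sum over $i$, and use $\partial_iR_i\ge0$ and $\xi_i(1-\xi_i)\le1/4$. This yields
$$15\varepsilon\,\mathbb E\sum_i\partial_iR_i\ge\frac{11t(a+1)}{20}-t\ge\frac{t(a+1)}{20}.$$
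Combining this with (4) and $a+1\ge\log_3(3m/t)$ proves the lemma. ∎

## C Proofs for a Fixed Task Budget

### C.1 The lower bound in Theorem 4.1

Let $t=\min(s,\lfloor m/2\rfloor)$, so that $t\ge s/3$. Put $F(u)=R_{1t}(u)$. Let $w(x_1,\dots,x_k)\in[0,1]$ be the probability that $1\in S_t$ given $k$ score vectors. Evaluating $\mathbb Ew$ on independent Bernoulli coordinates shows that $F$ is a polynomial.

Let $v=(1/2,\dots,1/2)$ and $\|y\|\le1/2$. The instance with mass $(1\pm h)/2$ at $v\pm y$ gives
$$F(v+hy)=\sum_{\xi\in\{\pm1\}^k}w(v+\xi_1y,\dots,v+\xi_ky)\prod_l\frac{1+h\xi_l}2.$$
Both sides are polynomials in $h$, so the identity holds for complex $h$. Consequently
$$|F(v+hy)|\le\Big(\frac{|1+h|+|1-h|}2\Big)^k\le e^{k|h|^2/2}.$$
Cauchy's estimate on $|h|^2=j/k$ gives $|F_v^{[j]}(v+y)|\le(ek/j)^{j/2}$.

Set $d=\lceil64ek\varepsilon^2\rceil+3$. If $\|u-v\|\le2\varepsilon$, every Taylor term of degree $j>d$ is at most $2^{-j}$ in modulus. Thus $|F-T_v^dF|\le1/16$ on this set.

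For $\xi\in\{0,1\}^{m-1}$, take $u_1=1/2$ and $u_{i+1}=1/2+2\varepsilon(2\xi_i-1)$. Accuracy forces $F\ge9/10$ when $\sum_i\xi_i<t$, and $F\le1/10$ otherwise. So a polynomial of degree $d$ approximates $\mathbf 1[\sum_i\xi_i<t]$ to within $1/3$ on the Boolean cube.

For $1\le t\le m/2$, Paturi's theorem [15] states that any such polynomial has degree $\Omega(\sqrt{tm})$. Hence $k\varepsilon^2+1=\Omega(\sqrt{sm})$. Theorem 3.1 gives $k\varepsilon^2=\Omega(1)$, which absorbs the additive constant. ∎

### C.2 Two approximation tools

We use the following bound for truncated Faber series [5].

**Faber bound.** *Let $E\subset\mathbb C$ be compact and convex with nonempty interior. Let $\Phi$ map its exterior conformally onto $\{|w|>1\}$, fixing infinity. For $\varrho>1$, put $E_\varrho=E\cup\{|\Phi|\le\varrho\}$. If $F$ is holomorphic near $E_\varrho$ and $|F|\le M$ there, then some polynomial of degree at most $D$ is within $2M\varrho^{-D}/(\varrho-1)$ of $F$ on $E$.*

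Our sets and functions are symmetric under conjugation, so the polynomials can be taken real.

**Lemma C.1.** *Let $p$ be a polynomial in $n$ variables of degree at most $D$, with $|p|\le M_1$ on $[-3,3]^n$. Let $x_1,\dots,x_k\in[0,1]^n$ have mean $\bar x$, and suppose $|p(\bar x+z)|\le M_0$ for complex $\|z\|<r\le1$. If $L$ is a positive integer and $k\ge5000(D/r+L/r^2)$, then*
$$|U_kp-p(\bar x)|\le M_0/4+2M_12^{-L}.$$

*Proof.* Expand $p$ about $\bar x$, and put $j_0=kr^2/4900\ge L$. For $1\le j\le j_0$, Lemma B.1 bounds the $j$th term by $2M_010^{-j}$.

For larger $j$, let $z=a+ia'$ with $\|z\|\le\rho\le1$. The polynomial $\lambda\mapsto p(\bar x+a+\lambda a'/\rho)$ is bounded by $M_1$ on $[-1,1]$. Bernstein's growth inequality at $\lambda=i\rho$ gives
$$|p(\bar x+z)|\le M_1\big(\rho+\sqrt{1+\rho^2}\big)^D\le M_1e^{D\rho}.$$
For $j_0<j\le D$, apply Lemma B.1 with $\rho=j/D$. The $j$th term is at most
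$$2M_1\big(7eD/\sqrt{jk}\big)^j\le2M_12^{-j}.$$
Summing the two ranges proves the lemma. ∎

### C.3 A race with a fixed budget

Let $L=\lceil C_1\log(m\beta)\rceil$. Call a quantity *negligible* if it is at most $(m\beta L)^{C}e^{-cL}$, with $c$ and $C$ independent of $C_1$. Taking $C_1$ large makes every negligible quantity below smaller than any prescribed inverse power of $m\beta L$.

Give entry $i$ an independent exponential clock of rate $e^{\beta u_i}$. Consider a set of $n\le m$ entries. The identity $i$ of its first arrival and the logarithm $\tau$ of the arrival time have joint density
$$\psi_{i,\tau}(u)=a_i\exp\Big(-\sum_ja_j\Big),\qquad a_j=e^{\beta u_j+\tau},$$
where $j$ ranges over the set.

**Lemma C.2.** *There is a rule using at most $O(\sqrt n\,\beta(\beta+L)L^{9/2})$ tasks whose output law depends only on $u$ and is at negligible total variation distance from $\psi$.*

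*Proof.* Set $r=1/(4\beta L)$ and $T=3\beta+L$, and define
$$\Omega=\{z\in\mathbb C^n:|\operatorname{Re}z_j|\le3,\ |\operatorname{Im}z_j|\le r\text{ for all }j\}.$$
On $\Omega$ we have $\operatorname{Re}a_j\ge|a_j|/2$. It follows that $\sum_i\int\psi_{i,\tau}\,d\tau=1$ there. Since $|\psi_{i,\tau}|\le|a_i|e^{-|a_i|/2}$, the contribution of $|\tau|>T$ is negligible.

For $|\tau|\le T$, the arguments $\lambda_j=\beta z_j+\tau$ lie in the rectangle
$$\mathcal R=\{\lambda:|\operatorname{Re}\lambda|\le6\beta+L,\ |\operatorname{Im}\lambda|\le1/(4L)\}.$$

**Step 1: cap the exponentials.** On the strip $|\operatorname{Im}\lambda|\le1/L$, define
$$\chi(\lambda)=e^\lambda\big(1+(e^\lambda/2L)^L\big)^{-1/L}.$$
The quantity $(e^\lambda/2L)^L$ has argument $L\operatorname{Im}\lambda\in[-1,1]$. So $\chi$ is holomorphic, $|\arg\chi|\le|\operatorname{Im}\lambda|$, and
$$\tfrac12\min(|e^\lambda|,2L)\le|\chi(\lambda)|\le\min(|e^\lambda|,2L).$$
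If $|e^\lambda|\le L$, then also $|\chi(\lambda)-e^\lambda|\le2^{-L}$.

Replacing every $a_j$ by $\chi(\lambda_j)$ changes $\psi_{i,\tau}$ negligibly. If all $|a_j|\le L$, this follows from the last bound. Otherwise both expressions are at most $\sup_{\Sigma\ge L/2}\Sigma e^{-\Sigma/2}$ in modulus.

**Step 2: approximate $\chi$.** Let $X=2(6\beta+L)$, and choose $\alpha$ with $X\sinh\alpha=1/(3L)$. The filled ellipse $E$ with semiaxes $X\cosh\alpha$ and $X\sinh\alpha$ contains $\mathcal R$.

For $\varrho=e^\alpha$, the ellipse $E_\varrho$ has minor semiaxis $X\sinh2\alpha<1/L$. Hence $|\chi|\le2L$ on it. The Faber bound gives a polynomial $Q$ of degree $O(L/\alpha)=O((\beta+L)L^2)$ with negligible error on $\mathcal R$.

**Step 3: approximate the outer exponential.** Let $W=1+\sum_jQ(\lambda_j)$ and $M=2Ln+2$. The sum $\sum_j\chi(\lambda_j)$ lies in the cone $|\arg w|\le1/L$. So does the disc of radius $\sin(1/L)$ about 1. Thus $W$ lies in this cone, and $|W|\le M$.

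It follows that $W$ lies in the closed convex lens
$$E=\Big\{w:\Big|\arg\frac w{2M-w}\Big|\le\frac2L\Big\}.$$
The exterior conformal map of this lens is
$$\Phi=\frac{1+\omega}{1-\omega},\qquad\omega=\Big(\frac w{w-2M}\Big)^\nu,\qquad\nu=\frac\pi{2\pi-4/L}\le\frac12+\frac1L.$$
If $\operatorname{Re}w\le-1$, then $w/(w-2M)$ has positive real part and modulus between $1/(1+2M)$ and 1. Since $\log M=O(L)$, we get $\operatorname{Re}\omega\ge c/\sqrt M$. Therefore
$$|\Phi|^2=1+\frac{4\operatorname{Re}\omega}{|1-\omega|^2}\ge1+\frac c{\sqrt M}.$$
So for some $\varrho=1+c'/\sqrt M$, the set $E_\varrho$ lies in $\operatorname{Re}w>-1$, where $|e^{1-w}|\le e^2$. The Faber bound gives a polynomial $\Pi$ of degree $O(L\sqrt M)$ that approximates $e^{1-w}$ on $E$ with negligible error.

Put $p_{i,\tau}(z)=Q(\lambda_i)\Pi(W)$. This polynomial is negligibly close to $\psi_{i,\tau}$ on $\Omega$, and has degree
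$$D=O\big(\sqrt n\,(\beta+L)L^{7/2}\big).$$

**Step 4: obtain valid probabilities.** Use $k=\lceil5000(D/r+L/r^2)\rceil$ tasks, which is within the claimed budget.

For $\|z\|<r$, we have $|e^{\beta z_j}-1|\le1/(3L)$. If $\sum_ja_j(\bar x)\le L$, this gives $|\psi_{i,\tau}(\bar x+z)|\le2\psi_{i,\tau}(\bar x)$. Otherwise $\psi_{i,\tau}(\bar x+z)$ is negligible.

Lemma C.1 therefore applies to $p_{i,\tau}$, with $M_1=2$ and with $M_0$ equal to $2\psi_{i,\tau}(\bar x)$ plus a negligible term. It also applies to $\sum_i\int_{-T}^Tp_{i,\tau}\,d\tau-1$, which is negligible throughout $\Omega$. So there is a negligible $\eta$ such that, on every sample,
$$U_kp_{i,\tau}\ge-\eta,\qquad\sum_i\int_{-T}^TU_kp_{i,\tau}\,d\tau\le1+\eta.$$
Hence
$$\frac{U_kp_{i,\tau}+\eta}{1+\eta+2Tn\eta}$$
is a subprobability density on pairs $(i,\tau)$ with $|\tau|\le T$. Sample from it, and output a fixed default pair with the remaining probability.

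The expectation of this density is the same expression with $p_{i,\tau}(u)$ in place of $U_kp_{i,\tau}$. It depends only on $u$, and the resulting law is negligibly far from $\psi$. ∎

### C.4 The upper bound in Theorem 4.1

The order in which the $m$ clocks ring is the Plackett–Luce ranking. Its probabilities $R_{it}$ are nonincreasing in $u_j$ for $j\ne i$. It inverts a pair with gap above $\varepsilon$ with probability at most $e^{-\beta\varepsilon}$. So it fails to be accurate with probability at most $m^2e^{-\beta\varepsilon}\le1/1600$.

**Simulating the first $s$ arrivals.** Assign the entries independently and uniformly to $s$ groups. In each group, run the rule of Lemma C.2 on fresh tasks $L$ times, or until the group is empty. After each run, remove the winner and add $e^\tau$ to the group's elapsed time. List the $s$ earliest arrivals across all groups, breaking ties by index. If there are fewer than $s$, output a fixed list.

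The law of this list depends only on $u$. With exact races, memorylessness shows that it would be the Plackett–Luce top $s$, unless some group contained more than $L$ of those entries. That event has probability at most $s/(L+1)!$. There are at most $sL$ runs, so the actual law is within a negligible distance $\eta$ of the Plackett–Luce law, uniformly in $u$.

The group sizes satisfy $\sum_g\sqrt{n_g}\le\sqrt{sm}$. The procedure therefore always uses at most
$$k=O\big(\sqrt{sm}\,\beta(\beta+L)L^{11/2}\big)=O\big(\sqrt{sm}\,\varepsilon^{-2}\log^8(m/\varepsilon)\big)$$
tasks.

**Making the monotonicity exact.** Let $\tilde R_{it}$ be the rank probabilities of this procedure. On independent Bernoulli coordinates, $\tilde R_{it}$ is a Bernstein polynomial of degree $k$ in $u_j$ with coefficients in $[0,1]$. Hence $|\partial_j^2\tilde R_{it}|\le2k^2$.

For $j\ne i$, compare $\partial_j\tilde R_{it}$ with a difference quotient of step $\pm\sqrt\eta$, choosing the sign that stays in $K$. The corresponding Plackett–Luce quotient is nonpositive. Thus
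$$\partial_j\tilde R_{it}\le(2+k^2)\sqrt\eta,$$
and the right side is negligible.

With probability $1/20$, replace the procedure by the one-task lottery of [19]. It awards first place to $i$ with probability
$$\frac1m\Big(1+x_i-\frac1{m-1}\sum_{j\ne i}x_j\Big).$$
Fill the other places uniformly at random. For $t<m$ and $j\ne i$, this rule has
$$\partial_jR_{it}=-\frac{m-t}{m(m-1)^2}\le-m^{-3}.$$
For large $C_1$, the mixture therefore has $\partial_jR_{it}<0$ whenever $t<m$ and $j\ne i$. It is aligned by Lemma 2.5. Its failure probability is at most $1/20+1/1600+\eta\le1/10$. ∎

## D Proofs for Nonadditive Payoffs

**Proof of Theorem 5.1.** For the upper bound, consider the softmax $g_i(u)=e^{\beta u_i}/\sum_je^{\beta u_j}$ on any nonempty set of entries. For $\|z\|<1/(4\beta)$,
$$\frac{|g_i(v+z)|}{g_i(v)}=\frac{|e^{\beta z_i}|}{|\sum_jg_j(v)e^{\beta z_j}|}\le\frac{e^{1/4}}{2-e^{1/4}}<2.$$
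So Theorem 3.2 samples from it exactly with $O(\beta^2)$ expected tasks. Repeat this $s$ times on fresh tasks, removing each winner.

The list has exactly the Plackett–Luce law, which is $\varepsilon$-accurate by Section C.4. Raising $u_j$ makes clock $j$ ring earlier and leaves the other clocks unchanged. For $j\in I$, this cannot decrease any count $|I\cap S_t|$. The mechanism is therefore fully aligned.

For the lower bound, let $t=\min(s,\lfloor m/2\rfloor)$. Full alignment implies alignment, so Lemma 2.5 applies. Replace the model in entry $l$ by one of equal utility, and consider the payoff $\binom{|I\cap S_t|}2$.

Taking $I=\{i,l\}$ shows that $\Pr(i,l\in S_t)$ is unchanged. Taking $I=\{i,j,l\}$ then shows that $\Pr(i,j\in S_t)$ is unchanged. Replacing all entries by constants in turn, we see that every pair probability depends only on $u$. Lemma B.2 applies, and $s/3\le t\le s$ gives the stated bound. ∎
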